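\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{One Square Suffices: Sums of Squares that Solve\\ the (Fractional) Fokker-Planck Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the hypothesis under which Raj, \c{S}im\c{s}ekli and Rudi sample from a stochastic differential equation with positive semi-definite (PSD) models: the density $p(x,t)$ is a sum of squares of functions in the Sobolev space $W_2^\beta$. We ask how many squares a solution needs, and which initial densities $p_0$ satisfy the hypothesis. For non-degenerate Brownian noise or $\alpha$-stable noise with $\alpha>1$, and any bounded drift, one square always suffices. If $p=\sum_jf_j^2$, then on every smaller box $\|\sqrt p\|_{W_2^\beta}^2\le C\sum_j\|f_j\|^2_{W_2^\beta}$, up to the initial time and with $C$ independent of $p_0$. For general functions this inequality is false for every $\beta\ge2$. For smooth drift we then characterize the hypothesis locally in space: (a) with Brownian noise it holds if and only if $\sqrt{p_0}\in W_2^{2\beta-1}$ and the score $\nabla\log p_0$ has a finite moment of order $4\beta-2$, and (b) with stable noise and smooth $p_0$ it holds if and only if $p_0^{2-2\beta}$ is integrable. In both cases a single non-degenerate zero of $p_0$ violates it once $\beta\ge1+d/4$. Finally, this obstruction disappears in the time variable $\sqrt t$, where every smooth sum of squares is an admissible initial density for all $\beta$.
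\end{abstract}

\section{Introduction}

One way to sample from a stochastic differential equation (SDE) is to approximate its density by a model from which sampling is easy. The density $p(x,t)$ solves a Fokker-Planck equation (FPE) when the noise is Brownian, and a fractional FPE when the noise is $\alpha$-stable. Raj, \c{S}im\c{s}ekli and Rudi \cite{RSR} follow this route with Gaussian positive semi-definite (PSD) models. For the FPE in $d$ space dimensions, they obtain residual $\eps$ with a model of dimension $\tilde O(\eps^{-(d+1)/(\beta-2)})$. They need no convexity or dissipativity. They assume instead that
\begin{equation}\label{eq:sos}
p=f_1^2+\dots+f_q^2,\qquad f_j\in W_2^\beta\cap L^\infty\ \text{ on }(-R,R)^d\times(0,R).
\end{equation}

This is a hypothesis on the unknown solution, and it raises two questions. \emph{How many squares does a solution need? For which initial densities does \eqref{eq:sos} hold?} For general functions the number of squares matters a great deal. The function $|x|^2$ is a sum of smooth squares, but its square root is not differentiable. Such examples are a main reason to use PSD models of rank greater than one. A solution of the FPE is positive for $t>0$, but this does not settle either question, because the domain in \eqref{eq:sos} reaches $t=0$, where $p$ may vanish.

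We answer both questions. The idea is that the Taylor polynomials in time of the $f_j$ continue $p$ into the past as a non-negative function. A density that is filling in a zero at a polynomial rate has no such continuation.

\paragraph{Contributions:}
\begin{itemize}
\item We prove that $\|\sqrt p\|^2_{W_2^\beta}\le C\sum_j\|f_j\|^2_{W_2^\beta}$ for solutions of both equations, with the left side taken on any smaller box and with a drift that is only bounded. So \eqref{eq:sos} always reduces to $q=1$ (\textbf{Theorem 1}).
\item For the FPE with smooth drift, we give a necessary and sufficient condition for \eqref{eq:sos} in terms of $p_0$ alone. We also show that \eqref{eq:sos} forces $\sqrt p$ to have $2\beta$ derivatives in space (\textbf{Theorem 2}). For $\beta>(d+6)/4$, a rank-one model of dimension $O(\eps^{-(d+2)/(2\beta-2)})$ then has residual $\eps$ (\textbf{Corollary 1}).
\item For the fractional FPE with smooth data, we find a different necessary and sufficient condition. It forbids all zeros of $p_0$ when $\beta\ge1+d/4$ (\textbf{Theorem 3}).
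\item We show that $p(x,\tau^2)$ satisfies \eqref{eq:sos} for every $\beta$ whenever the drift is smooth and $p_0$ is a sum of smooth squares. In this time variable, several squares are strictly more general than one (\textbf{Theorem 4}).
\end{itemize}
The proofs are in the appendix.

\section{Related Work}

\paragraph{PSD models:}
These models were introduced in \cite{MBR20}. Rudi and Ciliberto \cite{RC} developed them for densities and formulated hypothesis \eqref{eq:sos}. The sampling paper \cite{MBR22} treats two hypotheses separately: a sum of squares, for which it solves a semi-definite program, and the stronger hypothesis of a single square, for which it solves a linear system. Theorem~\ref{thm:one} says that these two regularity classes coincide locally for the densities considered in \cite{RSR}.

\paragraph{Smooth sums of squares:}
Every non-negative $C^{3,1}$ function is a sum of squares of $C^{1,1}$ functions \cite{FP}. In one variable, every non-negative $C^{2k}$ function is a sum of two squares of $C^k$ functions \cite{Bony}, whereas with one square nothing better than $C^1$ is possible in general \cite{BBCP}. Further decompositions and bounds on the number of squares are given in \cite{KS,Mac,MBR24}. These results do not use an evolution equation.

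\paragraph{Square roots of densities:}
The inequality $|\nabla\sqrt p|^2\le\sum_j|\nabla f_j|^2$ holds for every sum of squares \cite{HO}. It is the case $\beta=1$ of Theorem~\ref{thm:one}. First-order estimates for the square root of a solution of the FPE can be found in \cite[Chapter 7]{BKRS} and, under weaker conditions, in \cite{BCR}. Higher-order Fisher informations and moments of the score were studied by Lions and Toscani \cite{LT}; see also \cite{LV}. We use functionals of their type in Theorem~\ref{thm:fpe}. We do not know of an earlier bound on higher derivatives of $\sqrt p$ in terms of an arbitrary decomposition of a solution into squares.

\paragraph{Half-densities:}
Transporting a square root of $p_0$ by the stochastic flow writes $p(\cdot,t)$ as an average of squares. Wu and Li \cite{WL}, who trace this construction to Applebaum, use it to lift the FPE to a Lindblad equation. These squares are as rough in time as the noise, so they do not give \eqref{eq:sos}. Our results show that in general no other choice of squares does.

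\section{Notations and Background}

\paragraph{Notation:}
Let $\X_R=(-R,R)^d$ and $Q_R=\X_R\times(0,R)$. A property holds \emph{locally} if it holds on $Q_{R'}$, or on $\X_{R'}$, for every $R'<R$. These smaller boxes still reach $t=0$. Throughout, $\beta\ge2$ is an integer. We write $W_r^\beta$ for the Sobolev space with derivatives in $L^r$ up to order $\beta$. The parabolic space $W_2^{2\beta,\beta}$ consists of the functions with $\partial_x^a\partial_t^jf\in L^2$ for $|a|+2j\le2\beta$. The class $C_b^\infty$ consists of the functions with bounded derivatives of every order, including order zero. We put $\HH=\ell^2$ and write a finite or countable sum of squares as $|F|^2$, where $F=(f_j)$ is $\HH$-valued. The mean over a set $B$ is $\avg_B$.

\subsection{(Fractional) Fokker-Planck Equation}

Let $X_0$ have density $p_0$, and let $p_t=p(\cdot,t)$ be the density of $X_t$. In the Brownian case, which we label $\alpha=2$, the SDE is $dX_t=\mu(X_t,t)dt+\sigma dW_t$ and
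\begin{equation}\label{eq:fpe}
\partial_tp=\LL p:=\Delta_Dp-\dv(\mu p),\qquad \Delta_D=\sum_{i,j}D_{ij}\partial_i\partial_j,\quad D=\tfrac12\sigma\sigma^\top .
\end{equation}
For $\alpha<2$, the SDE is $dX_t=\mu(X_t,t)dt+dL_t$ with $\mathbb E e^{i\xi\cdot L_t}=e^{-t|\xi|^\alpha}$, and
\begin{equation}\label{eq:ffpe}
\partial_tp=-(-\Delta)^{\alpha/2}p-\dv(\mu p).
\end{equation}

\subsection{PSD Models}

A Gaussian PSD model of dimension $m$ is a function $\sum_{i,j=1}^mA_{ij}k_\eta(z,z_i)k_\eta(z,z_j)$ with $A\succeq0$ and $k_\eta(z,z')=\exp(-\sum_l\eta_l(z_l-z_l')^2)$. Its rank is the rank of $A$. The following result explains the role of \eqref{eq:sos}.

\begin{proposition}[Theorem 6 of \cite{RC}]\label{prop:rc}
Let a density on a box in $\R^n$ be a finite sum of squares of functions in $W_2^\beta\cap L^\infty$. Then it is within $L^2$ distance $\eps$ of a Gaussian PSD model of dimension $O(\eps^{-n/\beta}(\log\frac1\eps)^{n/2})$.
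\end{proposition}

\section{Sums of Squares and the (Fractional) Fokker-Planck Equation}

The first assumption below is the one made in \cite{RSR}. The second is in force throughout the paper. The third is used only where stated.

\begin{assumption}\label{as:sos}
$p=\sum_{j=1}^qf_j^2$ on $Q_R$ for some $q\in\mathbb N$ and $f_j\in W_2^\beta(Q_R)\cap L^\infty(Q_R)$.
\end{assumption}
\begin{assumption}\label{as:bdd}
The drift $\mu$ is bounded and measurable on $\R^d\times[0,R]$. Either $1<\alpha<2$, or $\alpha=2$ and $D$ is positive definite.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\mu\in C_b^\infty(\R^d\times[0,R])$.
\end{assumption}

\begin{theorem}[One square suffices]\label{thm:one}
Let $1<r\le\infty$ and $R'<R$. If $p=|F|^2$ on $Q_R$ with $F\in W_r^\beta(Q_R;\HH)$, then
\[
\|\sqrt p\,\|_{W_r^\beta(Q_{R'})}\le C\,\|F\|_{W_r^\beta(Q_R;\HH)},
\]
where $C$ depends only on $d,\beta,r,\alpha,D,\|\mu\|_\infty,R,R'$. In particular, Assumption~\ref{as:sos} implies that Assumption~\ref{as:sos} holds locally with $q=1$.
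\end{theorem}

The main step is a Harnack inequality in the reverse direction of time. It says that $p(x,t+s)\le4p(x,t)$ for as long as $F$ is well approximated by its Taylor polynomial in time (Lemma~\ref{lem:back}). Non-degeneracy of the noise is needed: if $D=0$ and $\mu=0$, then $p\propto x_1^2e^{-|x|^2}$ is a counterexample.

\subsection{Admissible Data for the Fokker-Planck Equation}

\begin{theorem}\label{thm:fpe}
Let $\alpha=2$ and let Assumption~\ref{as:smooth} hold. The following statements, each understood locally, are equivalent.
\begin{itemize}
\item[(a)] $p=|F|^2$ for an $\HH$-valued $F$ with $F\in L^2$ and $\partial_t^\beta F\in L^2$.
\item[(b)] $\sqrt p\in W_2^\beta$.
\item[(c)] $\sqrt p\in W_2^{2\beta,\beta}$.
\item[(d)] $\sqrt{p_0}\in W_2^{2\beta-1}$ and $p_0^{1/(4\beta-2)}\in W^1_{4\beta-2}$.
\end{itemize}
If $p_0$ is bounded, they are also equivalent to Assumption~\ref{as:sos} holding locally.
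\end{theorem}

The second condition in (d) is the precise form of $\int|\nabla\log p_0|^{4\beta-2}p_0\,dx<\infty$. Condition (d) does not involve the drift. Condition (a) asks for no regularity in space, yet it implies (c). This hidden regularity leads to smaller models.

\begin{corollary}[Rank-one models]\label{cor:rank}
Let $\alpha=2$, let Assumptions~\ref{as:sos} and \ref{as:smooth} hold with $\beta>(d+6)/4$, and let $R'<R$. For every $\eps\in(0,1)$ there is a Gaussian PSD model $\tilde p$ of rank one and dimension $m=O(\eps^{-(d+2)/(2\beta-2)})$ such that
\[
\|\tilde p-p\|_{L^2(Q_{R'})}+\|\partial_t\tilde p-\LL\tilde p\|_{L^2(Q_{R'})}\le\eps .
\]
\end{corollary}

For large $d$ and $\beta$ this exponent is about half of the exponent $(d+1)/(\beta-2)$ in \cite[Theorem 2]{RSR}. The improvement uses the smoothness of the drift and different bandwidths in space and time.

\begin{remark}
Suppose that $p_0$ is smooth and vanishes to order exactly $2k$ at $x_0\in\X_R$. Near $x_0$, on some open cone, $p_0\asymp|x-x_0|^{2k}$ and $|\nabla\log p_0|\ge c/|x-x_0|$. So Assumption~\ref{as:sos} fails for $\beta\ge(2k+d+2)/4$, even if $\sqrt{p_0}$ is smooth. In contrast, the standard bump $e^{-1/(1-|x|^2)}\mathbf 1_{|x|<1}$ satisfies (d) for every $\beta$, because all its positive powers are smooth.
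\end{remark}

\subsection{Admissible Data for the Fractional Fokker-Planck Equation}

Jumps fill in every zero of $p_0$ at a linear rate in time. As a result, flatter zeros are now worse.

\begin{theorem}\label{thm:frac}
Let $1<\alpha<2$, let Assumption~\ref{as:smooth} hold, and let $p_0\in C_b^\infty(\R^d)$. Then Assumption~\ref{as:sos} holds locally if and only if
\[
\int_{\X_{R'}}p_0(x)^{2-2\beta}\,dx<\infty\qquad\text{for all }R'<R.
\]
For $\beta\ge1+d/4$, this holds if and only if $p_0$ has no zero in $\X_R$.
\end{theorem}

\begin{remark}
Take $p_0\propto|x|^2e^{-|x|^2}$. By Theorems~\ref{thm:fpe} and \ref{thm:frac}, for either equation and any drift in $C_b^\infty$, Assumption~\ref{as:sos} holds locally exactly when $\beta<1+d/4$. So this density is excluded from the regime $\beta\ge4d+2$ highlighted in \cite{RSR}, although it is a sum of $d$ smooth squares.
\end{remark}

\subsection{Changing the Time Variable}

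The example above behaves like $|x|^2+ct$ near the origin. It becomes a sum of smooth squares when $t=\tau^2$. The same substitution works for arbitrary zero sets.

\begin{theorem}\label{thm:clock}
Let Assumption~\ref{as:smooth} hold and let $p_0$ be a finite sum of squares of functions in $C_b^\infty(\R^d)$. For both equations and every $\beta$, the function $(x,\tau)\mapsto p(x,\tau^2)$ is a finite sum of squares of functions in $W_2^\beta\cap L^\infty$ on $\X_R\times(0,\sqrt R)$.
\end{theorem}

By Proposition~\ref{prop:rc}, PSD models in the variables $(x,\sqrt t)$ then approximate $p$ in $L^2(Q_R)$ with dimension $\tilde O(\eps^{-(d+1)/\beta})$ for every $\beta$. Theorem~\ref{thm:one} has no analogue in these variables: for $p_0\propto|x|^2e^{-|x|^2}$, the function $\sqrt{p(x,\tau^2)}$ is not $C^1$ at the origin.

\section{Conclusion}

For solutions of the FPE and the fractional FPE, a smooth sum of squares is locally a single smooth square. This makes it possible to read the hypothesis of \cite{RSR} off the initial density. When that density has zeros, PSD models are better built in the variable $\sqrt t$. We have not treated non-integer $\beta$, the range $\alpha\le1$, hypoelliptic noise, or Theorem~\ref{thm:frac} for rough data. The constant in Theorem~\ref{thm:one} comes from a compactness argument, and we do not know how it depends on $d$.

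\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Reduction to One Square}

\subsection{Useful Results}

\begin{lemma}[\cite{AS}; see also Chapters 6 and 8 of \cite{BKRS}]\label{lem:harnack}
Let $\alpha=2$. Non-negative solutions of \eqref{eq:fpe} on $\R^d\times(0,R)$ are continuous. Their H\"older norm on a compact set is bounded in terms of $\|\mu\|_\infty$ and their supremum on a neighbourhood. For $0\le t_0<s<t<R$,
\begin{equation}\label{eq:harnack}
p(y,s)\le p(x,t)\exp\Big(C\frac{|x-y|^2}{t-s}+C\frac{t-t_0}{s-t_0}\Big),
\end{equation}
where $C=C(d,D,\|\mu\|_\infty,R)$. In particular, the density of $X_t$ is positive. If $\mu=0$, then by scaling $C$ does not depend on $R$.
\end{lemma}

For $\alpha<2$, let $\Gamma_t$ be the density of $L_t$. We use the standard bounds \cite{BJ}
\begin{equation}\label{eq:kernel}
\Gamma_t(x)\asymp t\,(t^{1/\alpha}+|x|)^{-d-\alpha},\qquad|\nabla\Gamma_t|\le Ct^{-1/\alpha}\Gamma_t .
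\end{equation}
The next lemma is the perturbation argument of \cite{BJ}, which is short for bounded drift.

\begin{lemma}\label{lem:stable}
Let $1<\alpha<2$. There is $T_0=T_0(d,\alpha,\|\mu\|_\infty)>0$ such that $\frac12\Gamma_s*p_t\le p_{t+s}\le\frac32\Gamma_s*p_t$ whenever $0<s\le T_0$ and $t+s\le R$. Moreover, $p$ is positive and continuous for $t>0$.
\end{lemma}
\begin{proof}
Duhamel's formula reads $p_{t+s}=\Gamma_s*p_t+(\mathcal Kp_{t+\cdot})_s$, where
\[
(\mathcal Ku)_s=-\sum_i\int_0^s\partial_i\Gamma_{s-s'}*\big(\mu_i(\cdot,t+s')u_{s'}\big)\,ds'.
\]
The function $s^{-1/\alpha}$ is integrable at zero. So by \eqref{eq:kernel} and the semigroup property, for small $T_0$ the bound $|u_s|\le\Gamma_s*p_t$ on $(0,T_0]$ implies $|(\mathcal Ku)_s|\le\frac13\Gamma_s*p_t$. Similarly, $\mathcal K$ has norm at most $\frac13$ on $L^\infty_sL^1_x$. Summing the Neumann series gives the two-sided bound. Hence $p$ is positive, and bounded away from $t=0$ it is a bounded function. Duhamel's formula then gives continuity.
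\end{proof}

By \eqref{eq:harnack}, or by Lemma~\ref{lem:stable} and \eqref{eq:kernel}, both equations satisfy, for small $\theta\le1$,
\begin{equation}\label{eq:forward}
p(y,t+s)\le Cp(x,t+\theta)\qquad\text{if }|y-x|\le\theta\text{ and }\theta/4\le s\le\theta/2.
\end{equation}
Here we used $\theta\le\theta^{1/\alpha}$.

We also need Sobolev's integral representation \cite[Section 1.1]{Maz}. Its use together with maximal functions follows \cite{MSh}.

\begin{lemma}\label{lem:sobolev}
Let $\Omega\subset\R^n$ be open and convex, $u\in W_1^\ell(\Omega;\HH)$ and $k<\ell$. For almost every $z\in\Omega$, every $\theta>0$ and every ball $B\subset\Omega\cap B(z,\theta)$ of radius at least $\theta/8$,
\[
|\nabla^ku(z)|\le C\theta^{-k}\avg_B|u|+C\int_{\operatorname{conv}(\{z\}\cup B)}|z'-z|^{\ell-k-n}|\nabla^\ell u(z')|\,dz',\qquad C=C(n,\ell).
\]
\end{lemma}

\subsection{A Backward Harnack Inequality}\label{sec:back}

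Let $p=|F|^2$ on $Q_R$, and let $g\in L^r(Q_R)$ satisfy $g\ge|F|+|\partial_t^\beta F|$. Extend $g$ by zero. In this subsection we assume no regularity of $F$ in $x$. Define
\[
M^+g(x,t)=\sup_{s>0}\ \avg_{(t,t+s)}g(x,\cdot),\qquad \MM g(x,t)=\sup_{\rho>0}\ \avg_{B(x,\rho)}M^+g(\cdot,t).
\]
By the Hardy-Littlewood theorem, $\MM$ is bounded on $L^r$ for $1<r\le\infty$.

For almost every $x$, the function $F(x,\cdot)$ has a $C^{\beta-1}$ version in $W_1^\beta(0,R)$, and $|F(x,t)|^2=p(x,t)$ for all $t\in(0,R)$. Call $z=(x,t)$ \emph{regular} if $x$ has this property and $g(z)\le M^+g(z)\le\MM g(z)<\infty$. Almost every point is regular. For a small constant $\delta>0$ and a regular point $z$, put
\[
\theta(z)=\Big(\frac{\delta\,|F(z)|}{\MM g(z)}\Big)^{1/\beta}\in(0,\delta^{1/\beta}].
\]
For $0<\theta\le\theta(z)$, we rescale by setting
\[
u(y,s)=\frac{p(x+\sqrt\theta y,\,t+\theta s)}{p(z)},\qquad e(y)=\frac{\theta^\beta M^+g(x+\sqrt\theta y,\,t)}{|F(z)|}.
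\]
Let $P_y(s)$ be the Taylor polynomial of degree $\beta-1$ at $s=0$ of $F(x+\sqrt\theta y,t+\theta s)/|F(z)|$. It is defined for $y=0$ and for almost every $y$. For $s\ge0$, as long as the unscaled point lies in $Q_R$, Taylor's formula and the definition of $\theta(z)$ give
\begin{equation}\label{eq:taylor}
\Big|\sqrt{u(y,s)}-|P_y(s)|\Big|\le s^\beta e(y),\qquad e(0)\le\delta,\qquad\avg_{B(0,\rho)}e\le\delta\ \text{ for all }\rho>0.
\end{equation}

\begin{lemma}\label{lem:back}
Let $R'<R$. For all sufficiently small $\delta$, depending only on $d,\beta,\alpha,D,\|\mu\|_\infty,R,R'$, every regular point $z=(x,t)\in Q_{R'}$ satisfies
\[
p(x,t+s)\le4p(z)\qquad\text{for }0\le s\le\theta(z).
\]
\end{lemma}
\begin{proof}
Suppose not. Then there are $\delta_j\to0$, solutions $p_j=|F_j|^2$ with uniformly bounded drifts, and regular points $z_j=(x_j,t_j)\in Q_{R'}$ at which the claim fails. Let $\theta_j\le\theta(z_j)$ be the first time at which $p_j(x_j,t_j+\theta_j)=4p_j(z_j)$. Rescale with $\theta_j$ to obtain $u_j$, $e_j$ and $P_{j,y}$. Since $\theta_j\to0$, the rescaled boxes eventually contain every compact subset of $\R^d\times[0,\infty)$.

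\emph{Step 1: the limit on the line $y=0$.} We have $u_j(0,\cdot)\le4$ on $[0,1]$. By \eqref{eq:taylor}, the real polynomials $|P_{j,0}(s)|^2$, which have degree at most $2\beta-2$, are uniformly bounded on $[0,1]$. Along a subsequence they converge to a polynomial $h$. Using \eqref{eq:taylor} again, $u_j(0,s)\to h(s)$ for every $s\ge0$. Thus
\[
h(0)=1,\qquad h(1)=4,\qquad h\ge0\text{ on all of }\R.
\]
We reach a contradiction by showing that $h$ is constant.

\emph{Step 2: the case $\alpha<2$.} By \eqref{eq:kernel}, $\Gamma_{s\theta}\le Cs\,\Gamma_\theta$ for $s\ge1$. So for each $s\ge1$, Lemma~\ref{lem:stable} gives $u_j(0,s)\le Cs\,u_j(0,1)$ when $j$ is large. Hence $h(s)\le4Cs$ for $s\ge1$, and $h$ has degree at most one. Being non-negative on $\R$, it is constant.

\emph{Step 3: the case $\alpha=2$.} The sequence $u_j(0,s)$ is bounded for every $s$. By \eqref{eq:harnack} with $t_0=t_j$, the $u_j$ are uniformly bounded on compact subsets of $\R^d\times(0,\infty)$. Their drifts are $O(\sqrt{\theta_j})$. By the H\"older estimate, a subsequence converges locally uniformly to a solution $u$ of $\partial_su=\Delta_Du$. This solution is smooth, and $u(0,s)=h(s)$.

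By \eqref{eq:taylor}, $e_j\to0$ in $L^1_{\rm loc}(\R^d)$, and hence almost everywhere along a further subsequence. So for almost every $y$ we have $|P_{j,y}(s)|^2\to u(y,s)$ for all $s>0$. Polynomials of bounded degree that converge on $(0,\infty)$ converge on $\R$. Therefore $u(y,\cdot)$ is the restriction of a polynomial of degree at most $2\beta-2$ that is non-negative on $\R$.

Let $\bar u(y,\cdot)$ be the Lagrange interpolant of $u(y,\cdot)$ at $s=1,\dots,2\beta-1$. The function $\bar u$ is smooth on $\R^{d+1}$. By the previous paragraph and continuity, it is non-negative everywhere and equals $u$ for $s>0$. The function $\partial_s\bar u-\Delta_D\bar u$ is a polynomial in $s$ that vanishes for $s>0$, so it vanishes identically. Thus $\bar u$ is a non-negative solution for all real times. Applying \eqref{eq:harnack} with initial time $-2T$ gives
\[
0\le h(-T)=\bar u(0,-T)\le e^{2C}\,\bar u(0,0)\qquad\text{for all }T>0.
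\]
A polynomial that is bounded on a half-line is constant.
\end{proof}

From now on $\delta$ is fixed as in Lemma~\ref{lem:back}. We take it small enough that \eqref{eq:forward} applies with $\theta=\theta(z)$ and that $4\sqrt{\theta(z)}<R-R'$.

\subsection{The Pointwise Estimate (Proof of Theorem~\ref{thm:one})}

\begin{proof}
Take $g=|F|+|\nabla^\beta F|$, where $\nabla$ is the space-time gradient. Let $z=(x,t)\in Q_{R'}$ be a regular point at which Lemma~\ref{lem:sobolev} holds, and let $\theta=\theta(z)$. Let $B$ be the ball with centre $(x,t+3\theta/8)$ and radius $\theta/8$. By \eqref{eq:forward} and Lemma~\ref{lem:back}, $|F|\le C|F(z)|$ on $B$.

The mean of $g$ over any cylinder $B(x,\rho)\times(t,t+\rho)$ is at most $\MM g(z)$. Split the integral in Lemma~\ref{lem:sobolev} into dyadic shells around $z$. Each shell lies in such a cylinder of comparable size. This gives, for $k<\beta$,
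\[
|\nabla^kF(z)|\le C\theta^{-k}|F(z)|+C\theta^{\beta-k}\MM g(z)\le C\theta^{-k}|F(z)|.
\]
The same bound holds for $k=\beta$, because $g(z)\le\MM g(z)=\delta\theta^{-\beta}|F(z)|$.

On compact subsets of the open box $Q_R$, the function $p$ is bounded above and bounded below by a positive constant. There the Gagliardo-Nirenberg inequalities justify the Leibniz and chain rules up to order $\beta$. The Leibniz rule gives $|\nabla^kp(z)|\le C\theta^{-k}p(z)$. The chain rule then gives
\[
|\nabla^k\sqrt p\,(z)|\le C\theta^{-k}\sqrt{p(z)}\le C\theta^{-\beta}|F(z)|\le C\,\MM g(z),\qquad 0\le k\le\beta.
\]
It remains to take $L^r(Q_{R'})$ norms. If there are finitely many $f_j$ and they are bounded, then so is $\sqrt p$.
\end{proof}

\section{Characterization of the Data (Fokker-Planck Equation)}

In this section $\alpha=2$ and Assumption~\ref{as:smooth} holds, so $p$ is smooth for $t>0$. The symbols $\nabla$ and $\partial^a$ refer to the space variables. For an integer $\ell\ge1$, put
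\[
v_a=\frac{\partial^ap}p,\qquad\kappa=1+\sum_{1\le|a|\le\ell}|v_a|^{1/|a|},\qquad b=p\,\kappa^{2\ell+2}+\frac{|\nabla^{\ell+1}p|^2}{p}.
\]
Differentiating \eqref{eq:fpe} repeatedly gives
\begin{equation}\label{eq:time}
\partial^a\partial_t^jp=\partial^a\Delta_D^jp+O\Big(\sum_{k<|a|+2j}|\nabla^kp|\Big).
\end{equation}
With the chain rule, this yields
\begin{equation}\label{eq:chain}
\partial^a\partial_t^j\sqrt p=\frac{\partial^a\Delta_D^jp}{2\sqrt p}+O\big(\sqrt p\,\kappa^{|a|+2j}\big),\qquad1\le|a|+2j\le\ell+1.
\end{equation}

\subsection{Useful Results}

The first lemma turns regularity of $F$ in time into bounds on the space derivatives of $p$.

\begin{lemma}\label{lem:score}
In the setting of Section~\ref{sec:back}, every regular $z\in Q_{R'}$ satisfies $|v_a(z)|\le C\theta(z)^{-|a|/2}$ for $|a|\le2\beta-1$.
\end{lemma}
\begin{proof}
Rescale with $\theta=\theta(z)$. We must show that $|\partial^au(0,0)|\le C$. For $0<\rho\le\frac12$, let $u_\rho(y,s)=u(\rho y,\rho^2s)$. Lemma~\ref{lem:back} gives $u_\rho(0,4)\le4$. So by \eqref{eq:harnack}, $u_\rho\le C$ on $B(0,2)\times[\frac12,3]$. The rescaled drift has uniformly bounded derivatives. Interior Schauder estimates therefore bound $u_\rho$ in $C^N(Z)$ for every $N$, where $Z=\overline{B(0,1)}\times[1,2]$.

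Put $n=2\beta-1$. For almost every $|y|\le1$, the function $u_\rho(y,\cdot)$ is within $C\rho^{2\beta}e(\rho y)$ of a polynomial of degree less than $n$, uniformly on $[1,2]$. If $\rho^{2\beta}e(\rho y)\le1$, this follows from \eqref{eq:taylor} with the polynomial $|P_{\rho y}(\rho^2s)|^2$. Otherwise the zero polynomial works.

Let $\Pi$ be the $L^2[1,2]$ projection in $s$ onto polynomials of degree less than $n$, and let $w=u_\rho-\Pi u_\rho$. Then $\|w\|_{L^1(Z)}\le C\rho^{2\beta}$ by \eqref{eq:taylor}, and $\|w\|_{C^N(Z)}\le C_N$ for every $N$. Interpolating with $N$ large gives $\|w\|_{C^{2n}(Z)}\le C\rho^{2\beta-1/2}$. Also $\partial_s^nw=\partial_s^nu_\rho$. Evaluating at $(0,1)$, undoing the scaling and using $|a|\le2\beta-1$, we obtain
\[
|\partial_s^n\partial^au(0,s)|\le Cs^{\beta-1/4-|a|/2-n}\le Cs^{1/4-n},\qquad0<s\le\tfrac14.
\]
Now expand $s\mapsto\partial^au(0,s)$ by Taylor's formula at $s=\frac14$, where all its derivatives are bounded. This gives $|\partial^au(0,0)|\le C+C\int_0^{1/4}s^{n-1}s^{1/4-n}ds\le C$.
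\end{proof}

The second lemma is a higher-order form of the dissipation of Fisher information.

\begin{lemma}\label{lem:energy}
Let $p$ be a smooth positive solution of \eqref{eq:fpe} on $\R^d\times[t_1,t_2]$, with $0\le t_1<t_2\le R$. Let $\phi_0\ge0$ be smooth with compact support $K$. Let $\phi=\phi_0(x)$ or $\phi=\sqrt t\,\phi_0(x)$, and define
\[
E(t)=\sum_{1\le|a|\le\ell}\int\phi^{2\ell+2}\,p\,|v_a|^{2\ell/|a|}\,dx.
\]
Then, with $C$ independent of $p$, $t_1$ and $t_2$,
\begin{align}
\int_{t_1}^{t_2}\!\!\int\phi^{2\ell+2}\,b&\le CE(t_1)+C\int_{t_1}^{t_2}\!\!\int_Kp,\label{eq:en1}\\
E(t_1)&\le E(t_2)+C\int_{t_1}^{t_2}\!\!\int_Kb.\label{eq:en2}
\end{align}
\end{lemma}
\begin{proof}
For $1\le|a|\le\ell$, we have $(\partial_t-\LL)\partial^ap=r_a$ with $|r_a|\le Cp\kappa^{|a|}$. The function $\Psi_a(v)=|v|^{2\ell/|a|}$ is convex and $C^2$. A direct computation gives
\[
(\partial_t-\LL)\big(p\Psi_a(v_a)\big)=-p\Psi_a''(v_a)\nabla v_a^\top D\nabla v_a+\Psi_a'(v_a)r_a .
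\]
The last term is $O(p\kappa^{2\ell})$. The time derivative and the first two space derivatives of $\phi^{2\ell+2}$ are $O(\phi^{2\ell})$. Multiplying by $\phi^{2\ell+2}$, integrating by parts and summing over $a$, we get
\begin{equation}\label{eq:identity}
|E'+J|\le C\int p(\phi\kappa)^{2\ell},\qquad\text{where }J\asymp\sum_{1\le|a|\le\ell}\int\phi^{2\ell+2}p\,|v_a|^{2\ell/|a|-2}|\nabla v_a|^2 .
\end{equation}
Since $\partial_iv_a=v_{a+e_i}-v_{e_i}v_a$, we have $J\le C\int_Kb$. This proves \eqref{eq:en2}.

For \eqref{eq:en1}, we bound $I=\int p(\phi\kappa)^{2\ell+2}$ in terms of $J$. Let $a=a'+e_i$ with $k=|a|\le\ell$, and let $\gamma=(2\ell+2)/k>2$. Since $pv_a=\partial_i(pv_{a'})$ and $|v_{a'}|\le\kappa^{k-1}$,
\begin{align*}
\int\phi^{2\ell+2}p|v_a|^\gamma&=-\int pv_{a'}\,\partial_i\big(\phi^{2\ell+2}|v_a|^{\gamma-2}v_a\big)\\
&\le C\int\phi^{2\ell+2}p\,\kappa^{\ell+1}|v_a|^{\ell/k-1}|\nabla v_a|+C\int p(\phi\kappa)^{2\ell+1}.
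\end{align*}
Summing over $a$ and using the Cauchy-Schwarz inequality,
\[
I\le C\int_Kp+C\sqrt{IJ}+C\int p(\phi\kappa)^{2\ell+1}.
\]
By Young's inequality, $I\le CJ+C\int_Kp$. The terms of $J$ with $|a|=\ell$ and the formula for $\partial_iv_a$ then give $\int\phi^{2\ell+2}b\le CJ+C\int_Kp$. Young's inequality also bounds the right side of \eqref{eq:identity} by $\frac12J+C\int_Kp$. Integrating \eqref{eq:identity} in time proves \eqref{eq:en1}.
\end{proof}

\begin{lemma}\label{lem:data}
Suppose that locally $f=\sqrt{p_0}\in W_2^\ell$ and $w=p_0^{1/(2\ell)}\in W^1_{2\ell}$. For each $R'<R$ there is $H\in L^2(\X_{R'})$ such that
\[
|\nabla^kp_0|\le Cp_0^{1-k/(2\ell)}H^{k/\ell}\quad\text{almost everywhere in }\X_{R'},\qquad1\le k\le\ell.
\]
\end{lemma}
\begin{proof}
Let $\rho_0=(R-R')/2$, and let $M$ be the Hardy-Littlewood maximal operator over radii at most $\rho_0$. Set
\[
H=M\big(|\nabla^\ell f|+|\nabla w|^\ell\big)+\rho_0^{-\ell}f\in L^2(\X_{R'}).
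\]
For almost every $x$ and all $\rho\le\rho_0$, integration along rays gives $\avg_{B(x,\rho)}|w-w(x)|^\ell\le C\rho^\ell H(x)$. Since $f=w^\ell$, it follows that $\avg_{B(x,\rho)}f\le Cf(x)+C\rho^\ell H(x)$. Lemma~\ref{lem:sobolev} now gives
\[
\rho^k|\nabla^kf(x)|\le Cf(x)+C\rho^\ell H(x),\qquad k\le\ell,
\]
the case $k=\ell$ being immediate. Take $\rho^\ell=f(x)/H(x)$, or let $\rho\to0$ if $f(x)=0$. Then $|\nabla^kf|\le Cf^{1-k/\ell}H^{k/\ell}$. Apply the Leibniz rule to $p_0=f^2$.
\end{proof}

\subsection{The Equivalences (Proof of Theorem~\ref{thm:fpe})}

\begin{proof}
Take $\ell=2\beta-1$. The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.

\emph{(a)$\Rightarrow$(d).} After decreasing $R$ by an arbitrarily small amount, we may assume that $g=|F|+|\partial_t^\beta F|\in L^2(Q_R)$. Fix $R'<R$. By Lemma~\ref{lem:score}, $\kappa\le C\theta^{-1/2}$ at regular points of $Q_{R'}$, where $\theta=\theta(z)$. Hence
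\begin{equation}\label{eq:kappa}
\sqrt p\,\kappa^{2\beta}\le C\MM g\in L^2(Q_{R'}).
\end{equation}
By Lemma~\ref{lem:back} and \eqref{eq:taylor}, the polynomial $P_0$ is bounded on $[0,1]$, so its coefficients are bounded. This means $|\partial_t^kF|\le C\theta^{-k}|F|$ for $k<\beta$. The same holds for $k=\beta$ by the definition of $\theta$. As in the proof of Theorem~\ref{thm:one}, we get $|\partial_t^\beta\sqrt p|\le C\MM g$.

By \eqref{eq:chain},
\[
\Delta_D^\beta\sqrt p=\partial_t^\beta\sqrt p+O(\sqrt p\,\kappa^{2\beta})\in L^2(Q_{R'}).
\]
Apply the interior $L^2$ estimate for the elliptic operator $\Delta_D^\beta$ at each time. It shows that $\nabla^{2\beta}\sqrt p\in L^2$ locally. Using \eqref{eq:chain} and \eqref{eq:kappa} once more, $b$ is integrable locally.

Now apply \eqref{eq:en2} with $\phi=\phi_0$ supported in $\X_R$ and with $t_2<R$ fixed. It shows that $\int_{\X_{R'}}p\kappa^{2\ell}dx$ stays bounded as $t\to0$. So $\sqrt{p_t}$ stays bounded in $W_2^\ell(\X_{R'})$, and $p_t^{1/(2\ell)}$ stays bounded in $W^1_{2\ell}(\X_{R'})$. By Rellich's theorem, $\sqrt{p_t}$ converges in $L^2$ and almost everywhere along a sequence $t\to0$. The limit is $\sqrt{p_0}$, because $p_t\to p_0$ weakly. Both Sobolev bounds pass to the limit, which proves (d).

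\emph{(d)$\Rightarrow$(c).} Let $\varphi_\epsilon\ge0$ be a standard compactly supported mollifier. Let $p^\epsilon$ be the bounded solution of \eqref{eq:fpe} with initial value $p_0*\varphi_\epsilon+\epsilon\in C_b^\infty$. It is smooth and positive up to $t=0$. By linearity, $L^1$ contraction and the maximum principle, $p^\epsilon\to p$ in $L^1(Q_R)$.

Let $\phi=\phi_0$ be supported in $\X_R$ and equal to one on $\X_{R'}$. Apply Lemma~\ref{lem:data} on a box containing its support $K$. For small $\epsilon$, H\"older's inequality gives
\[
|\nabla^kp^\epsilon_0|\le C(p_0^\epsilon)^{1-k/(2\ell)}(H^2*\varphi_\epsilon)^{k/(2\ell)}\quad\text{on }K.
\]
So $E(0)\le C\|H\|_{L^2}^2$ for $p^\epsilon$. By \eqref{eq:en1}, the corresponding $b$ is bounded in $L^1(Q_{R'})$, uniformly in $\epsilon$. By \eqref{eq:chain}, $\sqrt{p^\epsilon}$ is bounded in $W_2^{2\beta,\beta}(Q_{R'})$. Letting $\epsilon\to0$ proves (c).

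Finally, if $p_0$ is bounded then $p$ is bounded, by the maximum principle. In that case (b) implies Assumption~\ref{as:sos} locally, which in turn implies (a).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
By Theorem~\ref{thm:fpe}, a cutoff and a higher-order reflection at $t=0$, the function $\sqrt p$ agrees on $Q_{R'}$ with a function $f$ on $\R^{d+1}$ such that
\[
\int\Lambda^{2\beta}|\hat f(\xi,\omega)|^2\,d\xi\,d\omega<\infty,\qquad\Lambda=1+|\xi|^2+|\omega|.
\]
Since $4\beta-4>d+2$, the Cauchy-Schwarz inequality gives $\int\Lambda|\hat f|<\infty$. Let $f_N$ be the Fourier truncation of $f$ to $\{|\xi|_\infty\le N,\ |\omega|\le N^2\}$. Then $\|f-f_N\|_{W_2^{2,1}}\le CN^{2-2\beta}$. Moreover, $f$ and $f_N$ are bounded uniformly in $N$, together with two derivatives in $x$ and one in $t$.

We now use standard Gaussian quasi-interpolation. In the variables $w=(Nx,N^2t)$, the spectrum of $f_N$ lies in $[-1,1]^{d+1}$. Let $k(w)=e^{-|w|^2/L}$ with $L=2\beta\log N$. Then $f_N=k*c$, where $c$ has the same spectrum and $|c|\le Ce^{(d+1)L/4}$. For $\zeta\in[-1,1]^{d+1}$ and $j\in\mathbb Z^{d+1}$,
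\[
\hat k(\zeta+2\pi j)/\hat k(\zeta)\le e^{-L|j|^2}.
\]
By Poisson summation, $\sum_{j\in\mathbb Z^{d+1}}c(j)k(w-j)$ differs from $f_N$ by $O(e^{-L})$ in $C^2$. Discarding the $j$ at distance more than $(d+2)L$ from the rescaled box changes this sum by another $O(e^{-L})$ in $C^2$ on the box. Call the remaining sum $\tilde f$. It has $O(N^{d+2})$ terms.

In the original variables, the derivatives that we need are multiplied by at most $N^2$, and $N^2e^{-L}=N^{2-2\beta}$. Hence $\tilde f^2-p=(\tilde f-f)(\tilde f+f)$ is $O(N^{2-2\beta})$ in $W_2^{2,1}(Q_{R'})$. Take $\tilde p=\tilde f^2$ and $N\asymp\eps^{-1/(2\beta-2)}$.
\end{proof}

\section{Characterization of the Data (Fractional Fokker-Planck Equation)}

If $p_0$ and $\mu$ are in $C_b^\infty$, then $p\in C_b^\infty(\R^d\times[0,R])$ for both equations. Indeed, the noise is additive, so the space derivatives of the stochastic flow and of its inverse have deterministic bounds. This controls the space derivatives of $p$, and the equation then controls the time derivatives.

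Let $\alpha<2$ and $p_0(x_0)=0$. Then $\nabla p_0(x_0)=0$, and \eqref{eq:ffpe} gives
\begin{equation}\label{eq:fill}
\partial_tp(x_0,0)=c_{d,\alpha}\int\frac{p_0(y)}{|y-x_0|^{d+\alpha}}\,dy>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
By Theorem~\ref{thm:one}, Assumption~\ref{as:sos} holds locally if and only if $\sqrt p\in W_2^\beta$ locally. The function $\sqrt p$ is smooth except at points $(x_0,0)$ with $p_0(x_0)=0$. By compactness, it suffices to consider a small neighbourhood $U\times(0,T)$ of each such point.

On this neighbourhood $\partial_tp\asymp1$ by \eqref{eq:fill}, so $p\asymp p_0+t$. All derivatives of $\sqrt p$ of order at most $\beta$ are $O(p^{1/2-\beta})$, and
\[
\partial_t^\beta\sqrt p=c_\beta(\partial_tp)^\beta p^{1/2-\beta}+O(p^{3/2-\beta}),\qquad c_\beta\ne0.
\]
If the neighbourhood is small, the first term dominates. So $\sqrt p\in W_2^\beta(U\times(0,T))$ if and only if $\int_U\int_0^T(p_0+t)^{1-2\beta}\,dt\,dx<\infty$. This is equivalent to $\int_Up_0^{2-2\beta}<\infty$.

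At a zero we have $p_0(x)\le C|x-x_0|^2$. So the last integral diverges when $4\beta-4\ge d$.
\end{proof}

\section{Sums of Squares in Square-Root Time (Proof of Theorem~\ref{thm:clock})}

Write $p_0=|f|^2$, where $f$ is a finite vector of functions in $C_b^\infty$. Recall that $p\in C_b^\infty(\R^d\times[0,R])$.

\begin{proof}[Proof for $\alpha<2$]
Write $p=p_0+t\,h(x,t)$ with $h$ smooth. By \eqref{eq:fill}, the relatively open sets $\{h>0\}$ and $\{p>0\}$ cover $\overline{Q_R}$. Choose smooth $\chi_1,\chi_2$ supported in these sets, with $\chi_1^2+\chi_2^2=1$ on $\overline{Q_R}$. For $t=\tau^2$,
\[
p=|\chi_1f|^2+(\tau\chi_1\sqrt h)^2+(\chi_2\sqrt p)^2,
\]
and all the squared functions are smooth in $(x,\tau)$.
\end{proof}

\begin{proof}[Proof for $\alpha=2$]
Let $n=8\beta+1$.

\emph{Step 1: finitely many squares, up to a small remainder.} We use the iterated variance expansion, as in \cite{Led}. Let $T(t,s)$ and $U(t,s)$ be the evolution operators on $C_b^\infty$ generated by $\LL$ and by $\mathcal A=\Delta_D-\mu\cdot\nabla-\frac12\dv\mu$, respectively. Let $B=\sigma^\top\nabla$. These operators act componentwise on vectors. Since $\LL|\psi|^2=2\psi\cdot\mathcal A\psi+|B\psi|^2$, Duhamel's formula gives
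\[
T(t,s)|\psi|^2=|U(t,s)\psi|^2+\int_s^tT(t,s')\,|BU(s',s)\psi|^2\,ds'.
\]
Let $\Sigma_k=\{0\le s_1\le\dots\le s_k\le1\}$. Iterating $n$ times, we get, uniformly in $x$,
\[
p_t=\sum_{k=0}^{n-1}t^k\int_{\Sigma_k}\big|U(t,ts_k)BU(ts_k,ts_{k-1})\cdots BU(ts_1,0)f\big|^2ds+O(t^n),
\]
where the term $k=0$ is $|U(t,0)f|^2$. The expression inside the norm is a $C_b^\infty$ function of $x$ and of the ordered times $ts_1,\dots,ts_k,t$. Replace it by its Taylor polynomial of degree $n-1$ in these times. This changes the sum by $O(t^n)$. As a function of $s$, the Taylor polynomial lies in a fixed finite-dimensional space of polynomials on $\Sigma_k$. Expand it in an $L^2(\Sigma_k)$-orthonormal basis of that space, and use $t^k=(\tau^k)^2$. We obtain
\[
p(x,\tau^2)=|S(x,\tau)|^2+\tau^{2n}h(x,\tau),
\]
where $S$ is a finite vector of $C_b^\infty$ functions. Also $h\in C_b^\infty$, because $p-|S|^2$ is in $C_b^\infty$ and is $O(\tau^{2n})$.

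\emph{Step 2: absorbing the remainder.} From now on $p$ stands for $p(x,\tau^2)$, and $\partial^a$ is a derivative in $(x,\tau)$ with $|a|\le\beta$. Choose $C_0>2\sup\tau^n|h|$, and put
\[
\lambda=\frac p{C_0\tau^n},\qquad\zeta=\frac{\tau^{2n}h}p .
\]
Then $|S|^2=(1-\zeta)p$, and $|\zeta|\le\frac12$ where $\lambda\ge1$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Define
\[
G=\Big(\sqrt p\,\cos\vartheta(\lambda),\ \ (1-\zeta)^{-1/2}\,S\,\sin\vartheta(\lambda)\Big),
\]
where the second entry is zero if $\lambda\le1$. Then $G$ is bounded, it is smooth for $\tau>0$, and $|G|^2=p$.

\emph{Step 3: derivative bounds.} Define $\kappa$ as in Appendix B with $\ell=4\beta-1$, and let $\omega=\kappa^2+1/\tau$. By \eqref{eq:time},
\[
|\partial^ap|\le Cp\,\omega^{|a|},\qquad|\partial^a\lambda|\le C\lambda\,\omega^{|a|},\qquad\text{and}\quad|\partial^a\zeta|\le C\tau^n\omega^{|a|}\ \text{ where }\lambda\ge1 .
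\]
Consider a point $(x,\tau)$ with $1\le\lambda\le2$. By \eqref{eq:harnack}, $p\le C\tau^n$ on $B(x,\tau)\times(\tau/3,\tau/2)$, so $|S|\le C\tau^{n/2}$ on this set. The Taylor polynomial of $S$ of degree $n-1$ at $(x,\tau)$ differs from $S$ by $O(\tau^n)$ there, so it obeys the same bound. By scaling and equivalence of norms on polynomials,
\[
|\partial^aS(x,\tau)|\le C\tau^{n/2-|a|}\le C\sqrt p\,\omega^{|a|}.
\]
It follows that $|\partial^aG|\le C\sqrt p\,\omega^\beta$ where $\lambda\le2$. Where $\lambda>2$ we have $|\partial^aG|\le C(1+\tau^n\omega^\beta)$. In both regions,
\[
|\partial^aG|^4\le C+Cp\,\tau^n\omega^{4\beta}\le C+C\tau^{8\beta+1}p\,\kappa^{8\beta}.
\]

Finally, apply \eqref{eq:en1} to the solution with initial value $p_0+\epsilon$, with $\phi=\sqrt t\,\phi_0$ and $\phi_0=1$ on $\X_R$. Here $E(0)=0$. Letting $\epsilon\to0$ and using Fatou's lemma,
\[
\int_0^{\sqrt R}\!\!\int_{\X_R}\tau^{8\beta+1}p\,\kappa^{8\beta}\,dx\,d\tau=\frac12\int_0^R\!\!\int_{\X_R}t^{4\beta}p\,\kappa^{8\beta}\,dx\,dt<\infty.
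\]
Hence $G\in W_4^\beta\subset W_2^\beta$ on $\X_R\times(0,\sqrt R)$.
\end{proof}

\end{document}
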